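\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\D}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\title{Phase field costs for branched transportation in arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Given a concave function $\tau$, we look for a potential whose phase field energy on $\R^k$, with the $p$-Dirichlet integral as gradient term, has infimum $\tau(w)$ at each mass $w$.
Wirth solved this problem for $k=1$ and $p=2$, which corresponds to planar transportation networks.
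We solve it for every $k\geq1$ and $p>1$ whenever $\tau(w)/w$ is a concave function of $w^{-1/k}$, and we show that no other $\tau$ admits a solution for all $p$.
For $k=1$ this condition is automatic, and we give the potential in closed form.
Under a slightly stronger concavity condition we also obtain, in every dimension, a potential with the correct slope at the origin.
\end{abstract}

\section{Introduction}

The subject of this article is the inverse problem below, in which an integer $k\geq1$ and an exponent $p\in(1,\infty)$ are fixed.

\begin{problem}[Phase field cost in codimension $k$]\label{pbm}
Let $\tau:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and concave with $\tau(0)=0$.
Find a Borel function $c:[0,\infty)\to[0,\infty)$ with $c(0)=0$ such that $\tau=\tau^c$, where
\begin{equation}\label{eqn:problem}
\tau^c(w)=\inf\left\{F^c[\psi]\,\middle|\,\psi\in L^1\cap W^{1,1}_{\mathrm{loc}}(\R^k),\ \int_{\R^k}\psi\,\d x=w\right\},
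\qquad
F^c[\psi]=\int_{\R^k}\frac1p|\nabla\psi|^p+c(|\psi|)\,\d x\,.
\end{equation}
\end{problem}

Here $\tau(w)$ is the cost per length of a branch with flux $w$ in a transportation network in $\R^{k+1}$, and $\psi$ is the cross-section of a diffuse version of that branch.
Wirth \cite{Wi19} posed the problem for $k=1$, $p=2$ and proved that it always has a solution.
For $k\geq2$, power functions $c$ are known to produce power functions $\tau$; see \cite{BoDuSe96,OuSa11} and \cite[\S5.3]{MoPe24}.
Monteil and Pegon \cite{MoPe24} found that Wirth's theorem does not carry over unchanged:
for the Lagrangians they consider, the minimal energy in dimension $k\geq2$ is strictly concave beyond a possible initial linear piece.
They left the inverse problem for $k\geq2$ open.
We treat it in Wirth's form, where the gradient term is prescribed and only the potential may be chosen.

Following \cite{Wi19}, we call $\tau$ a \emph{transport cost}, $c$ a \emph{phase field cost}, and $z(\phi)=c(\phi)/\phi$ the \emph{mass-specific phase field cost}.
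A transport cost with the properties in Problem~\ref{pbm} is \emph{admissible}, and $\tau'$ denotes its right derivative.
With $\omega$ the volume of the unit ball in $\R^k$, we abbreviate
\[
q=\frac p{p-1}\,,\qquad\nu=1-\frac1k\,,\qquad\kappa=k\omega^{1/k}\,.
\]

\begin{definition}[$\gamma$-admissible transport cost]
Let $\gamma<1$. An admissible $\tau$ is \emph{$\gamma$-admissible} if $\tau(w)=w\,\theta(w^{\gamma-1})$ for a concave function $\theta:(0,\infty)\to[0,\infty)$.
Equivalently, $\tau$ is on $(0,\infty)$ an infimum of functions $aw+bw^\gamma$ with $a,b\geq0$.
\end{definition}

The two formulations are related through the supporting lines of $\theta$.
The condition becomes stronger as $\gamma$ increases, and every admissible cost is $0$-admissible.

\begin{definition}[Nondegenerate phase field cost]
A phase field cost $c$ is \emph{nondegenerate} if $\liminf_{\phi\searrow0}z(\phi)\geq(\tau^c)'(0)$.
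\end{definition}

Our results are as follows.
\begin{itemize}
\item
For all $k\geq1$ and $p>1$, Problem~\ref{pbm} has a solution for every $(1-\frac1k)$-admissible $\tau$.
The solution is continuous on $(0,\infty)$, and smooth there if $k\geq2$ (Theorem~\ref{thm:existence}).
The case $k=1$, $p=2$ contains the existence theorem of \cite{Wi19}.
\item
The $(1-\frac1k)$-admissible costs are exactly those for which Problem~\ref{pbm} is solvable for all $p>1$.
For $k\geq2$ and any single $p$, they are exactly those that can be induced using phase fields of arbitrarily small amplitude (Theorem~\ref{thm:characterization}).
\item
If $\tau$ is $\gamma$-admissible for some $\gamma>1-\frac1k$, there is a nondegenerate solution (Theorem~\ref{thm:nondegenerate}).
For $k\geq2$, every $(1-\frac1k)$-admissible cost is also a locally uniform limit of costs induced by explicit, smooth, nondegenerate $c$ (Corollary~\ref{thm:approximation}).
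\item
For $k=1$ a closed formula gives a solution with continuous nonincreasing $z$ for every admissible $\tau$ (Theorem~\ref{thm:formula}). For $p=2$ it reads
\[
z(\phi)=\min\left\{t\geq0\,\middle|\,\int_0^\infty\sqrt{(\tau'(w)-t)_+}\,\d w\leq\frac{\sqrt2\pi}3\phi^{3/2}\right\}.
\]
\end{itemize}
We do not determine all obtainable costs for a single $p$ and $k\geq2$ (see Remark~\ref{rem:gap}).
Also, our exact nondegenerate solution for $k\geq2$ is Borel and locally bounded on $(0,\infty)$, but in general not lower semi-continuous.

After some background and a formal calculation, Section~\ref{sec:examples} gives examples and studies potentials with a sequence of wells.
Section~\ref{sec:existence} proves existence, and Section~\ref{sec:necessary} proves the converse statements.
Section~\ref{sec:profiles} describes optimal profiles, which prepares the construction of nondegenerate solutions in Section~\ref{sec:nondegenerate}.

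\paragraph{Diffuse transportation networks.}
In the approach of Oudet and Santambrogio \cite{OuSa11}, a network in $\R^{k+1}$ is replaced by a vector field $v$ with prescribed divergence and an energy of the type
\[
\int\frac{\varepsilon^{(k+1)p-k}}p|\nabla v|^p+\varepsilon^{-k}c(\varepsilon^k|v|)\,.
\]
A straight branch $v(x,x_{k+1})=\varepsilon^{-k}\psi(x/\varepsilon)e_{k+1}$ carries the flux $\int\psi\,\d x$ and has energy $F^c[\psi]$ per length.
This leads to \eqref{eqn:problem}; networks in three-dimensional space correspond to $k=2$.
Nondegeneracy says that mass spread out at very low density costs at least $\tau'(0)$ per unit.
It is the slope hypothesis $(\mathrm H_6)$ in the $\Gamma$-convergence theorem \cite[Thm.\,1.2]{MoPe24}.
Like \cite{Wi19}, we only study the cross-sectional problem \eqref{eqn:problem}.

\paragraph{Formal construction of $c$.}
Let $k\geq2$, and let $\beta\geq0$ be continuous on $(0,\infty)$ and integrable near $0$. Throughout the article we associate with $\beta$ the functions
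\begin{equation}\label{eqn:b}
B(m)=\int_0^m\beta(s)\,\d s\,,\qquad b(m)=\kappa\,\frac{B(m)}{m^\nu}\,.
\end{equation}
Suppose that $c$ is close to $\beta^q/q$ except in narrow wells, one of which lies at the level $m$.
Consider a phase field that equals $m$ on a ball and drops to zero across a thin wall, as in the thin-wall ansatz of \cite{Co85}.
The wall costs $B(m)$ per area, and a ball of volume $w/m$ has area $\kappa(w/m)^\nu$. The energy is therefore about
\[
z(m)\,w+b(m)\,w^\nu\,.
\]
One thus tries to use one well for each curve $aw+bw^\nu$ above $\tau$, much as one level per affine piece is used in \cite{Wi19}.
Two facts make this exact. The sharp Sobolev inequality gives a matching lower bound without any error term, and the error due to the wall thickness vanishes as $m\to0$.
A nondegenerate cost, however, cannot have all its wells arbitrarily close to $0$.
In Section~\ref{sec:nondegenerate} we therefore put a well at every rational level and adjust its depth to compensate exactly for the wall thickness.

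\section{Examples and approximation by multiwell costs}\label{sec:examples}

We first indicate which transport costs are covered.

\begin{example}[Nonhomogeneous costs]
The $\gamma$-admissible costs are closed under sums, positive multiples and infima. They contain $w^\alpha$ for $\alpha\in[\gamma,1]$, $\alpha>0$.
Hence, for exponents $\alpha,\alpha_i\in(\nu,1)$ and positive coefficients, the costs
\[
\sum_{i=1}^na_iw^{\alpha_i}\,,\qquad\min\{a_1w,\,a_2w+a_3w^\alpha\}\,,\qquad\frac w{1+w^{1-\alpha}}\,,\qquad w\log(1+w^{\alpha-1})
\]
are $\gamma$-admissible for some $\gamma>\nu$. For the last two take $\gamma=\alpha$ and $\theta(\xi)=\xi/(1+\xi)$ or $\theta(\xi)=\log(1+\xi)$.
\end{example}

We will use two known facts.
First, $\tau^c$ is either infinite on all of $(0,\infty)$ or admissible, and it does not change if only $\psi\geq0$ are allowed \cite[Thm.\,1.1 and Rem.\,2.1]{MoPe24}.
From now on all phase fields are nonnegative.
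Second, by the P\'olya--Szeg\H o inequality, symmetric decreasing rearrangement does not increase $F^c$.
If it leaves the finite energy of a compactly supported $\psi$ unchanged, then almost every superlevel set of $\psi$ is a ball up to a nullset \cite{BrZi88}.

Our competitors have the following form. Given $m>0$, $r\geq0$ and an integrable $\ell:(0,m)\to(0,\infty)$, let
\[
R(s)=r+\int_s^m\ell(s')\,\d s'\,.
\]
The associated \emph{droplet} $\psi$ equals $m$ for $|x|\leq r$, equals $s$ for $|x|=R(s)$, and vanishes for $|x|\geq R(0)$.
Both $R$ and its inverse are absolutely continuous, so that
\begin{equation}\label{eqn:droplet}
\int\psi\,\d x=\omega\int_0^mR^k\,\d s\,,
\qquad
F^c[\psi]=c(m)\,\omega r^k+k\omega\int_0^m\Big(\frac1p\ell^{1-p}+c\,\ell\Big)R^{k-1}\,\d s\,.
\end{equation}
The last integral does not see the values of $c$ on a nullset.

\begin{lemma}[Upper bound by droplets]\label{thm:upper}
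Let $k\geq2$, $L\geq0$, and $c\leq\frac1q\beta^q+L$ almost everywhere on $(0,m)$.
For every $w\geq\omega m^{k+1}$ there is a droplet $\psi$ of height $m$ and mass $w$ with
\[
F^c[\psi]\leq z(m)\,w+\left(b(m)+\kappa(1+L)m^{1/k}\right)\left(w^{1/k}+\omega^{1/k}m^{1+1/k}\right)^{k-1}.
\]
\end{lemma}
\begin{proof}
Take $\ell=(1+\beta)^{1-q}\leq1$, so that $\frac1p\ell^{1-p}+c\,\ell\leq\beta+1+L$ almost everywhere.
For $r=0$ the mass is at most $\omega m^{k+1}$, hence some $r\geq0$ gives mass $w$.
Then $\omega mr^k\leq w$ and $R\leq(w/\omega m)^{1/k}+m$. Inserting these bounds in \eqref{eqn:droplet} gives the claim.
\end{proof}

The lower bound combines the Modica--Mortola trick with the classical proof of the sharp $L^1$ Sobolev inequality.

\begin{lemma}[Isoperimetric lower bound]\label{thm:lower}
Let $k\geq2$. Every phase field $\psi$ of mass $w>0$ satisfies
\[
\int_{\{\nabla\psi\neq0\}}\frac1p|\nabla\psi|^p+\frac1q\beta(\psi)^q\,\d x\geq w^{\nu-1}\int_{\{\psi>0\}}b(\psi)\psi\,\d x\,.
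\]
\end{lemma}
\begin{proof}
By Young's inequality the left-hand side is at least $\int_{\{\psi>0\}}\beta(\psi)|\nabla\psi|\,\d x$.
By the coarea formula, the isoperimetric inequality and Minkowski's integral inequality, this is at least
\[
\kappa\int_0^\infty\beta(s)\,|\{\psi>s\}|^\nu\,\d s
\geq\kappa\|B(\psi)\|_{L^{1/\nu}}
=\left(\int_{\{\psi>0\}}b(\psi)^{1/\nu}\psi\,\d x\right)^\nu.
\]
Now apply Jensen's inequality for the probability measure $\psi\,\d x/w$.
\end{proof}

\begin{theorem}[Multiwell costs]\label{thm:multiwell}
Let $k\geq2$, and let $a_j,b_j,\delta_j$, $j=1,2,\ldots$, be positive numbers.
There are levels $n_j\searrow0$ and a phase field cost $c$, smooth on $(0,\infty)$, with $\liminf_{\phi\searrow0}z(\phi)=\liminf_{j\to\infty}a_j$ and
\begin{align}
\tau^c(w)&\geq\inf_j\,(a_jw+b_jw^\nu)&&\text{for all }w\geq0\,,\label{eqn:multiLower}\\
\tau^c(w)&\leq a_jw+(b_j+\delta_j)w^\nu&&\text{for all }j\text{ and }w\geq\delta_j\,.\label{eqn:multiUpper}
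\end{align}
The bound \eqref{eqn:multiUpper} is realized by a droplet of height $n_j$.
\end{theorem}
\begin{proof}
\emph{Step\,1.} We define $c$.
Fix $\vartheta_j\in(\frac12,1)$ with $b_j\vartheta_j^{-\nu}<b_j+\delta_j$.
Choose $m_j>0$ recursively, and put $n_j=\vartheta_jm_j$ and $B_j=b_jm_j^\nu/\kappa$.
We take $m_j$ so small that $m_j<m_{j-1}/2$ and $B_j<B_{j-1}/2$ if $j\geq2$, that $m_j\max_{i\leq j+1}a_i\leq1$ and $\omega n_j^{k+1}\leq\delta_j$, and that
\begin{equation}\label{eqn:smallLevels}
\left(b_j\vartheta_j^{-\nu}+2\kappa n_j^{1/k}\right)\left(1+(\omega n_j^{k+1}/\delta_j)^{1/k}\right)^{k-1}\leq b_j+\delta_j\,.
\end{equation}
Let $B$ be a smooth nondecreasing function on $(0,\infty)$ with $B=B_j$ on $[m_{j+1},n_j]$ for all $j$ and $B(s)\geq b_1s^\nu/\kappa$ for $s\geq m_1$. Put $\beta=B'$.

Next let $\zeta$ be smooth on $(0,\infty)$, equal to $a_1$ on $[n_1,\infty)$, and monotone on each $[n_{j+1},n_j]$, with $\zeta(n_j)=a_j$ and $\zeta(m_{j+1})=\max\{a_j,a_{j+1}\}$.
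Then $a_j\leq\zeta\leq\max_{i\leq j+1}a_i$ on $[m_{j+1},m_j]$. We set
\[
c(s)=s\,\zeta(s)+\tfrac1q\beta(s)^q\qquad\text{for }s>0\,.
\]
Since $z\geq\zeta$ and $z(n_j)=a_j$, the claim about $\liminf z$ holds.

\emph{Step\,2.} We prove the two bounds.
On $[m_{j+1},m_j]$ we have $\zeta\geq a_j$ and $B\geq B_j$, hence $b\geq b_j$. On $[m_1,\infty)$ we have $\zeta=a_1$ and $b\geq b_1$.
For $\psi$ of mass $w>0$, Lemma~\ref{thm:lower} therefore gives
\[
F^c[\psi]\geq\frac1w\int_{\{\psi>0\}}\big(\zeta(\psi)w+b(\psi)w^\nu\big)\psi\,\d x\geq\inf_j\,(a_jw+b_jw^\nu)\,.
\]
Moreover $s\zeta(s)\leq1$ on $(0,m_1]$ and $b(n_j)=b_j\vartheta_j^{-\nu}$.
So \eqref{eqn:multiUpper} follows from \eqref{eqn:smallLevels} and Lemma~\ref{thm:upper} with $m=n_j$ and $L=1$.
\end{proof}

\begin{corollary}[Smooth nondegenerate approximation]\label{thm:approximation}
Let $k\geq2$, let $\tau$ be $\nu$-admissible, and let $W,\delta>0$.
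There is a nondegenerate $c$, smooth on $(0,\infty)$, with $\tau\leq\tau^c\leq\tau+\delta$ on $[0,W]$.
\end{corollary}
\begin{proof}
By compactness there are finitely many curves $a_jw+b_jw^\nu\geq\tau(w)$ with $a_j,b_j>0$ whose minimum is at most $\tau+\delta/2$ on $[0,W]$.
Continue this list by $(a_j,b_j)=(a_1+j,b_1)$ and apply Theorem~\ref{thm:multiwell} with all $\delta_j$ equal to a small $\delta'$.
Then $z(\phi)\to\infty$ as $\phi\to0$ and $\tau^c\geq\tau$.
On $[\delta',W]$ we have $\tau^c\leq\tau+\delta/2+\delta'W^\nu$, and on $[0,\delta']$ we have $\tau^c\leq\tau^c(\delta')$. This gives the claim for $\delta'$ small enough.
\end{proof}

\section{Existence of a continuous phase field cost}\label{sec:existence}

We start with $k=1$.
For $p=2$, the deconvolution problem derived in \cite{Wi19} is an Abel integral equation, and the formula below comes from inverting it.
Abel inversion is used in a similar way for phase field models of cohesive fracture in \cite{AlCoFo25}.

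\begin{theorem}[Closed formula in codimension one]\label{thm:formula}
Let $k=1$, let $\tau$ be admissible, and set
\[
J(t)=\frac{pq\sin(\pi/p)}\pi\int_0^\infty(\tau'(w)-t)_+^{1/p}\,\d w\,,\qquad
X(\phi)=2\int_0^\phi(qs)^{1/q}\,\d s\,.
\]
Then $z(\phi)=\min\{t\geq0\,|\,J(t)\leq X(\phi)\}$ is continuous and nonincreasing on $(0,\infty)$ with $\lim_{\phi\searrow0}z(\phi)=\tau'(0)$, and $c(\phi)=\phi z(\phi)$ solves Problem~\ref{pbm}.
\end{theorem}
\begin{proof}
\emph{Step\,1.} We establish the properties of $z$.
Let $t_\infty=\lim_{w\to\infty}\tau'(w)$.
The function $J$ is nonincreasing and right-continuous. It is infinite for $t<t_\infty$, and finite for $t>t_\infty$ by H\"older's inequality.
It is positive and strictly decreasing on $(t_\infty,\tau'(0))$, vanishes for $t\geq\tau'(0)$, and tends to $0$ at infinity.
Hence $z$ is finite and nonincreasing, takes values in $[t_\infty,\tau'(0)]$, and attains every value in $(t_\infty,\tau'(0))$.
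In particular $z$ is continuous and has the stated limit.

For $t\geq0$ we have $z(\phi)>t$ if and only if $X(\phi)<J(t)$.
Using Tonelli's theorem twice and $\int_0^1u^{-1/p}(1-u)^{1/p}\,\d u=\frac\pi{p\sin(\pi/p)}$, we find
\begin{align*}
A(t):=2\int_0^\infty\big(qs(z(s)-t)_+\big)^{1/q}\,\d s
&=\frac1q\int_t^\infty(u-t)^{-1/p}J(u)\,\d u\\
&=\int_0^\infty(\tau'(w)-t)_+\,\d w
=\sup_{w\geq0}\,(\tau(w)-tw)\,.
\end{align*}

\emph{Step\,2.} We show $\tau^c\geq\tau$.
A phase field $\psi$ of mass $w>0$ and finite energy is continuous and vanishes at infinity. Let $t=z(\max\psi)$.
Then $z(\psi)\geq t$, and Young's inequality gives
\[
F^c[\psi]-tw=\int_\R\frac1p|\psi'|^p+(z(\psi)-t)\psi\,\d x\geq A(t)\geq\tau(w)-tw\,.
\]

\emph{Step\,3.} We show $\tau^c\leq\tau$.
Fix $m,\delta>0$ and $t=z(m)$, and let $\ell(s)=\big((qs(z(s)-t))^{1/q}+\delta\big)^{1-q}$.
For every $r$ the associated droplet satisfies $F^c[\psi]-t\int\psi\,\d x\leq A(t)+2m\delta$.
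The integrand on the left is nonnegative, so the bound persists if a central interval is cut out of the droplet. In this way every mass is reached.
Thus $\tau^c(w)\leq tw+A(t)$ for all $w>0$ and all $t$ in the range of $z$.
Since $A:[t_\infty,\infty)\to[0,\infty]$ is continuous, the bound also holds for $t=\tau'(w)$, where $tw+A(t)=\tau(w)$.
\end{proof}

\begin{theorem}[Existence in every codimension]\label{thm:existence}
Let $k\geq1$, $p\in(1,\infty)$, and let $\tau$ be $(1-\frac1k)$-admissible.
Then Problem~\ref{pbm} has a solution $c$ that is continuous on $(0,\infty)$.
For $k\geq2$ it can be chosen smooth on $(0,\infty)$ and such that, for every $\delta>0$, the constraint $0\leq\psi\leq\delta$ does not change the infimum in \eqref{eqn:problem}.
\end{theorem}
\begin{proof}
For $k=1$ this is Theorem~\ref{thm:formula}. Let $k\geq2$.
The cost $\tau$ is the infimum of those curves $aw+bw^\nu\geq\tau(w)$ whose coefficients are positive and rational.
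Let $(a_j,b_j)$ be a sequence of such pairs in which each of them occurs infinitely often, and apply Theorem~\ref{thm:multiwell} with $\delta_j=1/j$.
Then $\tau^c\geq\tau$ by \eqref{eqn:multiLower}.
Now fix $w>0$ and one of the pairs $(a,b)$, and let $j\to\infty$ along its occurrences.
By \eqref{eqn:multiUpper} we get $\tau^c(w)\leq aw+bw^\nu$, using droplets whose heights tend to $0$.
Taking the infimum over the pairs finishes the proof.
\end{proof}

\begin{remark}[Degeneracy]
For $k\geq2$ this solution has $\liminf_{\phi\searrow0}z(\phi)=\lim_{w\to\infty}\tau(w)/w$. It is therefore degenerate unless $\tau$ is linear, which is the reason for the second construction in Section~\ref{sec:nondegenerate}.
\end{remark}

\section{Necessary conditions on the transport cost $\tau$}\label{sec:necessary}

We now prove two converses of Theorem~\ref{thm:existence}. The first uses the usual dilation argument. The second dilates only the flat parts of a profile.

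\begin{theorem}[Characterization of $(1-\frac1k)$-admissible costs]\label{thm:characterization}
For $k\geq2$ and admissible $\tau$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\tau$ is $(1-\frac1k)$-admissible.
\item[(ii)] Problem~\ref{pbm} has a solution for every $p\in(1,\infty)$.
\item[(iii)] For some $p\in(1,\infty)$, Problem~\ref{pbm} has a solution for which none of the constraints $0\leq\psi\leq\delta$, $\delta>0$, changes the infimum in \eqref{eqn:problem}.
\end{enumerate}
If Problem~\ref{pbm} has a solution for one $p$, then $\tau$ is $(1-\frac pk)$-admissible.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:existence}, (i) implies (ii), and it implies (iii) for every $p$.

\emph{Step\,1.} We prove the last statement and that (ii) implies (i).
Let $\tau=\tau^c$ and $w>0$. Take a minimizing sequence of mass $w$ whose gradient and potential energies converge to numbers $D$ and $P$.
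Dilation by $\Lambda>0$ gives $\tau(\Lambda^kw)\leq\Lambda^{k-p}D+\Lambda^kP$, with equality for $\Lambda=1$.
As $w$ was arbitrary, $\tau$ is $\gamma$-admissible for $\gamma=1-\frac pk$. That is, $\xi\mapsto\xi^{1/(1-\gamma)}\tau(\xi^{-1/(1-\gamma)})$ is concave.
Under (ii) we can let $p\searrow1$, and concavity is preserved in the pointwise limit.

\emph{Step\,2.} We show that (iii) implies (i).
Fix $w>0$ and a minimizing sequence $\psi_n=g_n(|\cdot|)$ of mass $w$, with $g_n$ nonincreasing and $g_n\leq\delta_n\to0$.
The set $S_n=\{\rho>0\,|\,|g_n'(\rho)|>1\}$ has length at most $\delta_n$.
Let $D_n$ be the energy of $\psi_n$ on $\{|x|\in S_n\}$, and let $P_n$ be the integral of $c(\psi_n)$ over the complement.
Along a subsequence, $D_n\to D$ and $P_n\to P$ with $D+P\leq\tau(w)$.

Given $\Lambda>0$, define the bi-Lipschitz map $X_n$ by $X_n(0)=-\delta_n$, $X_n'=1$ on $S_n$, and $X_n'=\Lambda$ elsewhere. Then
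\begin{equation}\label{eqn:dilation}
\Lambda\rho-(1+\Lambda)\delta_n\leq X_n(\rho)\leq\Lambda\rho\,.
\end{equation}
Let $\tilde\psi_n=g_n(X_n^{-1}(|\cdot|))$. Since $|g_n'|^p\leq|g_n'|$ outside $S_n$, we have
\[
F^c[\tilde\psi_n]=k\omega\int_0^\infty\Big(\frac1p|g_n'|^p(X_n')^{1-p}+c(g_n)X_n'\Big)(X_n)_+^{k-1}\,\d\rho
\leq\Lambda^{k-1}D_n+\Lambda^kP_n+\Lambda^{k-p}\int|\nabla\psi_n|\,\d x\,.
\]
Let $R_n(s)$ be the radius of $\{\psi_n>s\}$. By H\"older's inequality,
$\int|\nabla\psi_n|\,\d x=k\omega\int_0^{\delta_n}R_n^{k-1}\,\d s\leq\kappa\delta_n^{1/k}w^\nu\to0$.
The mass of $\tilde\psi_n$ is $\omega\int_0^{\delta_n}X_n(R_n(s))_+^k\,\d s$, which tends to $\Lambda^kw$ by \eqref{eqn:dilation} and the triangle inequality in $L^k$.
Hence $\tau(\Lambda^kw)\leq\Lambda^{k-1}D+\Lambda^kP$ for all $\Lambda>0$, with equality for $\Lambda=1$. This is (i).
\end{proof}

\begin{remark}[A single exponent]\label{rem:gap}
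For fixed $p$ and $k\geq2$, the obtainable costs thus lie between the $(1-\frac1k)$-admissible and the $(1-\frac pk)$-admissible ones.
The first inclusion is strict, because the potentials $c(\phi)=\phi^s$ with $s$ close to $-q$ induce powers with exponent below $1-\frac1k$ \cite[\S5.3]{MoPe24}.
\end{remark}

\section{Shape of optimal phase field profiles}\label{sec:profiles}

The next lemma shows that an optimal profile can be flat only at its top. Consequently, wells located at different levels do not interact.
The comparison with maxima and minima of translates is adapted from the concavity proof in \cite{MoPe24}.

\begin{lemma}[Optimal profiles]\label{thm:profiles}
Let $k\geq2$, let $c$ be lower semi-continuous with $\inf_{(0,\infty)}c>0$, and let $w>0$ with $\tau^c(w)<\infty$.
Then \eqref{eqn:problem} has a compactly supported minimizer $\psi=g(|\cdot|)$ with $g$ nonincreasing, and it has the following properties.
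\begin{enumerate}
\item[(a)] If $m>0$ and $|\{\psi=m\}|>0$, then $\psi\leq m$.
\item[(b)] There is $t\in\R$ such that for almost every $\rho>0$,
\begin{equation}\label{eqn:firstIntegral}
\frac1q|g'(\rho)|^p-c(g(\rho))+tg(\rho)=H(\rho):=(k-1)\int_\rho^\infty\frac{|g'(\xi)|^p}\xi\,\d\xi\,.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step\,1.} We prove existence.
Since $\inf_{(0,\infty)}c>0$, a rearranged minimizing sequence is supported in a fixed ball. It is bounded in $W^{1,p}$, so a subsequence converges weakly, in $L^1$, and almost everywhere.
The limit is a minimizer by Fatou's lemma and the weak lower semi-continuity of the gradient term.

\emph{Step\,2.} We prove (a).
If it fails, then $u=(\psi-m)_+$ is nonzero and supported in $\{|x|\leq r_1\}$, while $v=\min\{\psi,m\}$ equals $m$ on $\{|x|\leq r_2\}$ for some $r_2>r_1$.
Write $u_h=u(\cdot-h)$. The norms $\|u-u_h\|_{L^1}$ and $\|v-v_h\|_{L^1}$ are continuous in $h$ and vanish only for $h=0$.
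So there are $h,h'\neq0$ with $|h|+|h'|<r_2-r_1$ and $\|u-u_h\|_{L^1}=\|v-v_{h'}\|_{L^1}$. Then
\[
\psi_+=\max\{u,u_h\}+\min\{v,v_{h'}\}\qquad\text{and}\qquad\psi_-=\min\{u,u_h\}+\max\{v,v_{h'}\}
\]
both have mass $w$.
On the ball $U=\{|x|\leq r_1+|h|\}$ they are the maximum and minimum of $m+u$ and $m+u_h$, each of which has the same energy on $U$ as $\psi$.
Outside $U$ they are the minimum and maximum of $v$ and $v_{h'}$, each of which has the same energy outside $U$ as $\psi$.
Thus $F^c[\psi_+]+F^c[\psi_-]=2F^c[\psi]$, and $\psi_-$ is a minimizer.
But for $0<s<m$ the set $\{\psi_->s\}$ is a union of two distinct balls of equal radius, which for $k\geq2$ is not a ball.
Rearrangement therefore strictly lowers the energy of $\psi_-$, a contradiction.

\emph{Step\,3.} We prove (b) by inner variations, which need no regularity of $c$.
For $\varphi\in C_c^\infty((0,\infty))$ let $h=\rho^{1-k}\varphi$ and replace $g$ by $g\circ(\mathrm{id}+\delta h)^{-1}$. The energy becomes
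\[
k\omega\int_0^\infty\Big(\frac1p|g'|^p(1+\delta h')^{1-p}+c(g)(1+\delta h')\Big)(\rho+\delta h)^{k-1}\,\d\rho\,,
\]
and the mass becomes $k\omega\int_0^\infty g\,(1+\delta h')(\rho+\delta h)^{k-1}\,\d\rho$.
Both are smooth on finite-dimensional families of such variations, and the first variation $k\omega\int g\varphi'\,\d\rho$ of the mass is not identically zero.
Hence there is a Lagrange multiplier $t$ with
\[
\int_0^\infty\Big(-\frac1q|g'|^p+c(g)-tg\Big)\varphi'+(k-1)\frac{|g'|^p}\rho\varphi\,\d\rho=0\qquad\text{for all }\varphi\,.
\]
So the two sides of \eqref{eqn:firstIntegral} have the same distributional derivative, and both vanish for large $\rho$.
\end{proof}

\section{Construction of a nondegenerate phase field cost}\label{sec:nondegenerate}

Until Theorem~\ref{thm:nondegenerate} we assume that $k\geq2$ and that $\tau$ is nonlinear and $\gamma$-admissible with $\nu<\gamma<1$.
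We work with the variable $y=w^{1/k}$ and write
\[
\tau(w)=w^\nu\sigma(y)\,,\qquad\alpha=k(\gamma-\nu)\in(0,1)\,.
\]
Then $\sigma(y)=y\,\theta(y^{\alpha-1})$ for a concave, nondecreasing, nonconstant $\theta\geq0$, which we extend continuously to $0$.
At each point, $\sigma$ is touched from above by a function $Ay+Dy^\alpha$ with $A,D\geq0$. In particular $\sigma$ is concave.

\begin{lemma}[Supporting lines]\label{thm:lines}
For each $b>0$ the supremum $a(b)=\sup_{y>0}(\sigma(y)-b)/y$ is attained at a unique point $Y(b)$.
The functions $a$ and $Y$ are continuous, $a$ is nonincreasing with $\lim_{b\searrow0}a(b)=\tau'(0)$, and $b/Y(b)\to0$ as $b\to\infty$. Moreover,
\begin{equation}\label{eqn:lines}
\sigma(y)\leq ay+b-b\,\chi\Big(\frac yY\Big)\quad\text{for all }y>0\,,
\qquad\qquad
\frac bY\leq\frac{1-\alpha}\alpha\,a\,,
\end{equation}
where $\chi(\xi)=(1-\alpha+\alpha\xi-\xi^\alpha)/(1-\alpha)\geq0$.
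\end{lemma}
\begin{proof}
With $\xi=y^{\alpha-1}$ we have to maximize $\theta(\xi)-b\xi^{1/(1-\alpha)}$ on $[0,\infty)$.
This function is strictly concave, has positive right derivative at $0$, and tends to $-\infty$.
So it has a unique maximizer $\xi_b>0$, which depends continuously on $b$ and tends to $0$ as $b\to\infty$.
Since $a\geq\theta(0)$, we get $b/Y=\theta(\xi_b)-a\leq\theta(\xi_b)-\theta(0)\to0$.
The properties of $a$ follow from its definition and $\sup_y\sigma(y)/y=\tau'(0)$.
By optimality, $\frac b{1-\alpha}Y^{-\alpha}$ is a supergradient of $\theta$ at $\xi_b$, so
\[
\frac{\sigma(y)}y\leq a+\frac bY+\frac b{1-\alpha}Y^{-\alpha}\big(y^{\alpha-1}-Y^{\alpha-1}\big)\,.
\]
This is the first inequality in \eqref{eqn:lines}. The second follows from it by letting $y\to\infty$ and using $\sigma\geq0$.
\end{proof}

Next we choose a barrier so high that all relevant droplets have thin walls. It depends on a parameter $\eta\in(0,1)$.

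\begin{lemma}[Choice of the barrier]\label{thm:barrier}
There is a continuous $\beta$ such that $b$ from \eqref{eqn:b} is an increasing bijection of $(0,\infty)$ and the following holds.
Put $\bar c=\beta^q/q$ and $\bar z(s)=\bar c(s)/s$. For every $m>0$, with $b=b(m)$, $Y=Y(b)$ and $r_0=Y(\omega m)^{-1/k}$, we have
\begin{equation}\label{eqn:barrier}
\beta(m)\geq1\,,\qquad\alpha\eta\,\bar z(m)\geq a(\eta b)\,,\qquad mB(m)\leq\eta^2r_0^2\,,\qquad mb\leq\eta Y\,.
\end{equation}
\end{lemma}
\begin{proof}
An increasing $C^1$-diffeomorphism $b$ of $(0,\infty)$ defines $B(m)=b(m)m^\nu/\kappa$ and $\beta=B'$, and then $\beta(m)\geq\nu b(m)m^{-1/k}/\kappa$. So \eqref{eqn:barrier} holds if
\[
m\leq\Big(\frac{\nu b}\kappa\Big)^k,\qquad
m^{1+q/k}\leq\frac{\alpha\eta\,(\nu b/\kappa)^q}{q\,a(\eta b)}\,,\qquad
m^{2+1/k}\leq\frac{\kappa\eta^2Y(b)^2}{\omega^{2/k}b}\,,\qquad
m\leq\frac{\eta Y(b)}b\,.
\]
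By Lemma~\ref{thm:lines}, all right-hand sides are positive continuous functions of $b$ that tend to $\infty$ as $b\to\infty$.
Hence the four conditions follow from $m\leq M(b)$ for some positive, continuous, nondecreasing, unbounded $M$.
The map $b\mapsto(1+b)^{-1}\int_0^bM$ is an increasing $C^1$-diffeomorphism of $(0,\infty)$ below $M$, and we take its inverse.
\end{proof}

From now on $C$ denotes positive constants that depend only on $k$, $p$ and $\gamma$, and $\eta$ is chosen small in terms of these three numbers.
For a given level $m$ we write $b=b(m)$, $a=a(b)$, $Y=Y(b)$.
By \eqref{eqn:barrier}, the monotonicity of $a(\cdot)$ and \eqref{eqn:lines},
\begin{equation}\label{eqn:barrierHigh}
\eta\,\bar z(s)\geq a/\alpha\geq a+b/Y\qquad\text{for }0<s\leq m\,.
\end{equation}

Let $\D_m$ be the convex set of pairs $(r,\lambda)$ with $r\in[r_0/4,4r_0]$ and $\lambda\in L^\infty((0,m))$, $\frac12\leq\lambda\leq2$.
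Each pair describes the droplet of height $m$ with $\ell=\lambda\beta^{1-q}$.
We denote its mass by $w=y^k$ and the mass of its plateau by $w_1=\omega mr^k$. By \eqref{eqn:droplet}, the energy of its wall for the potential $\bar c$ is
\[
E=k\omega\int_0^m\beta\,e(\lambda)R^{k-1}\,\d s\,,\qquad e(\lambda)=\frac1p\lambda^{1-p}+\frac1q\lambda\,.
\]
Note that $e\geq e(1)=1$ and that $e''\geq1/C$ on $[\frac12,2]$.
Finally, $\|\cdot\|$ is the $L^2$-norm for the probability measure $\d\mu=\beta\,\d s/B(m)$ on $(0,m)$.

\begin{lemma}[Thin wall estimates]\label{thm:thinWall}
Let $0\leq t\leq a+b/Y$, and define $\Phi_t$ on $\D_m$ by $E+tw_1=tw+w^\nu\Phi_t$. Then
\begin{equation}\label{eqn:zeroOrder}
0\leq\frac yY-\frac r{r_0}\leq C\eta\,,\qquad(1-C\eta)b\leq\Phi_t\leq Cb\,,\qquad\Phi_t\leq(1+C\eta)b\ \text{ if }\lambda\equiv1\,.
\end{equation}
Along a segment in $\D_m$ with constant velocity $(\dot r,\dot\lambda)$, and with $N^2=(\dot r/r_0)^2+\|\dot\lambda\|^2$, we have
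\begin{equation}\label{eqn:secondOrder}
\Big|\frac{\dot y}Y-\frac{\dot r}{r_0}\Big|\leq C\eta N\,,\qquad0\leq\frac{\ddot y}Y\leq C\eta N^2\,,\qquad\ddot\Phi_t\geq b\Big(\frac{\|\dot\lambda\|^2}C-C\eta N^2\Big)\,.
\end{equation}
If $\dot\lambda=0$, then also $|\dot\Phi_t|\leq C\eta bN$.
\end{lemma}
\begin{proof}
Set
\[
u(s)=\frac1r\int_s^m\lambda\beta^{1-q}\,\d s'\,,\qquad P=\Big(\frac1m\int_0^m(1+u)^k\,\d s\Big)^{1/k},\qquad Q=\Big(\frac{1+u}P\Big)^{k-1}.
\]
Since $R=r(1+u)$ and $w-w_1=k\omega\int_0^ms\,\ell R^{k-1}\,\d s$, we have
\begin{equation}\label{eqn:representation}
\frac yY=\frac r{r_0}P\,,\qquad\Phi_t=b\int_0^m\big(e(\lambda)-\vartheta\lambda\big)Q\,\d\mu\,,\qquad\text{where }\vartheta=\frac t{q\bar z}\,.
\end{equation}
By \eqref{eqn:barrierHigh}, $0\leq\vartheta\leq\eta$. For any bounded $h$, \eqref{eqn:barrier} and the Cauchy--Schwarz inequality give
\[
\int_0^m|h|\beta^{1-q}\,\d s\leq\int_0^m|h|\beta^{1/2}\,\d s\leq(mB(m))^{1/2}\|h\|\leq\eta r_0\|h\|\,.
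\]
Along a segment $ru$ is affine, so $\dot u=\frac1r\int_s^m\dot\lambda\beta^{1-q}\,\d s'-u\dot r/r$ and $\ddot u=-2\dot u\dot r/r$.
Hence $0\leq u\leq8\eta$, $|\dot u|\leq C\eta N$ and $|\ddot u|\leq C\eta N^2$, uniformly in $s$. By the chain rule,
\[
|P-1|+|Q-1|\leq C\eta\,,\qquad|\dot P|+|\dot Q|\leq C\eta N\,,\qquad|\ddot P|+|\ddot Q|\leq C\eta N^2\,.
\]
We also have $P\geq1$, and $\ddot y\geq0$ because $y=\omega^{1/k}\|R\|_{L^k(0,m)}$ and $R$ is affine in $(r,\lambda)$.
All claims now follow from \eqref{eqn:representation} and
\[
\ddot\Phi_t=b\int_0^me''(\lambda)\dot\lambda^2Q+2\big(e'(\lambda)-\vartheta\big)\dot\lambda\dot Q+\big(e(\lambda)-\vartheta\lambda\big)\ddot Q\,\d\mu\,.\qedhere
\]
\end{proof}

The depth of the well at level $m$ will be given by the smallest cost per plateau mass for which no droplet in $\D_m$ has energy below $\tau$, namely
\begin{equation}\label{eqn:zeta}
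\zeta(m)=\sup_{(r,\lambda)\in\D_m}\frac{\tau(w)-E}{w_1}\,.
\end{equation}
The point of the next lemma is that the mass at which these droplets touch $\tau$ cannot jump as $m$ varies.

\begin{lemma}[Contact with the transport cost]\label{thm:contact}
Let $\eta$ be small enough. For $m>0$ put $f(y)=\sigma(y)-\zeta(m)y$.
\begin{enumerate}
\item[(a)] We have $a/2\leq a-C\eta b/Y\leq\zeta(m)\leq a+b/Y$.
\item[(b)] If $y>0$ and $f(y)\geq(1-\sqrt\eta)b$, then $Y/2<y<2Y$ and $f(y)\leq(1+C\eta)b$.
\item[(c)] The supremum \eqref{eqn:zeta} is attained at exactly one pair. Its mass $W(m)$ satisfies $W(m)>(Y/2)^k$ and $\tau(W(m))>\zeta(m)W(m)$.
\item[(d)] The functions $\zeta$ and $W$ are continuous on $(0,\infty)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step\,1.} We prove (a).
Take $\lambda\equiv1$ and, by \eqref{eqn:zeroOrder}, a radius $r$ for which $y=Y$.
Let $t=a-C\eta b/Y$ with $C$ from \eqref{eqn:zeroOrder}; by \eqref{eqn:lines}, $t\geq a/2$ for small $\eta$.
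Then $E+tw_1\leq w^\nu(aY+b)=\tau(w)$, so $\zeta(m)\geq t$.
For $t=a+b/Y$, every pair has $y\geq Y/4$ and hence $ty+\Phi_t\geq ay+b\geq\sigma(y)$. So $\zeta(m)\leq t$.

\emph{Step\,2.} We prove (b).
By (a) and \eqref{eqn:lines}, $f(y)\leq b\,(1+C\eta\xi-\chi(\xi))$ for $\xi=y/Y$.
The hypothesis thus gives $\chi(\xi)\leq\sqrt\eta+C\eta\xi$.
Since $\chi(\xi)/(1+\xi)$ has a positive lower bound outside $(\frac12,2)$, both claims follow for small $\eta$.

\emph{Step\,3.} We show that maximizers exist and locate them.
Parametrize all $\D_m$ by the pairs $(r/r_0,\lambda)$ in
\[
K=[\tfrac14,4]\times\{\lambda\in L^\infty((0,\infty))\,|\,\tfrac12\leq\lambda\leq2\}\,,
\]
which is compact and metrizable in the weak-$*$ topology.
For fixed $m$, convergence in $K$ implies uniform convergence of $R$. So $w$ and $w_1$ are continuous on $K$, and $E$ is lower semi-continuous because $e$ is convex. Hence a maximizer exists.
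With $\Phi=\Phi_{\zeta(m)}$, definition \eqref{eqn:zeta} says that
\begin{equation}\label{eqn:touching}
f(y)\leq\Phi\ \text{ on }\D_m\,,\quad\text{with equality exactly at the maximizers.}
\end{equation}
By \eqref{eqn:zeroOrder}, a maximizer has $f(y)\geq(1-C\eta)b\geq(1-\sqrt\eta)b>0$. By (b) it has $Y/2<y<2Y$, and thus $r<2r_0$. This gives the two inequalities in (c).

\emph{Step\,4.} We prove uniqueness.
Consider two maximizers, with $y_1\leq y_2$.
Increasing $r$ at the first one and using \eqref{eqn:touching}, we get $f'(y_1)\,\partial_ry\leq\partial_r\Phi$ for the right derivative $f'$.
By Lemma~\ref{thm:thinWall} this yields $f'(y_1)\leq C\eta b/Y$. Therefore
\[
\sigma(y_1)-y_1\sigma'(y_1)=f(y_1)-y_1f'(y_1)\geq b/2\,.
\]
Let $\bar y=(y_1+y_2)/2$, and let $Ay+Dy^\alpha$ touch $\sigma$ from above at $\bar y$.
Its tangent at $\bar y$ is a supporting line of $\sigma$ with value $(1-\alpha)D\bar y^\alpha$ at $0$.
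If $y_1<y_2$, this value is at least $\sigma(y_1)-y_1\sigma'(y_1)\geq b/2$ by concavity, and so
\begin{equation}\label{eqn:gain}
f(\bar y)-\frac{f(y_1)+f(y_2)}2\geq D\Big(\bar y^\alpha-\frac{y_1^\alpha+y_2^\alpha}2\Big)\geq\frac bC\Big(\frac{y_2-y_1}Y\Big)^2.
\end{equation}
If $y_1=y_2$, then \eqref{eqn:gain} is trivial.

Join the two maximizers by a segment parametrized over $[0,1]$, and let $\hat y$ and $\hat\Phi$ be the values at its midpoint.
By \eqref{eqn:secondOrder}, $0\leq\bar y-\hat y\leq C\eta N^2Y$.
Since $f(y)/y$ is nonincreasing and $f(\hat y)\leq\hat\Phi\leq Cb$, we obtain
\[
f(\bar y)-f(\hat y)\leq(\bar y-\hat y)\frac{f(\hat y)}{\hat y}\leq C\eta bN^2\,.
\]
At the endpoints $\Phi=f(y_i)$, so \eqref{eqn:secondOrder} also gives
\[
\hat\Phi\leq\frac{f(y_1)+f(y_2)}2-b\Big(\frac{\|\dot\lambda\|^2}C-C\eta N^2\Big)\,,
\qquad
\Big|\frac{y_2-y_1}Y-\frac{\dot r}{r_0}\Big|\leq C\eta N\,.
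\]
Combining these estimates with \eqref{eqn:touching} and \eqref{eqn:gain}, we arrive at
\[
0\geq f(\hat y)-\hat\Phi\geq b\Big(\frac1C-C\eta\Big)N^2\,.
\]
For small $\eta$ this forces $N=0$, so the two maximizers coincide.

\emph{Step\,5.} We prove (d).
The mass $w$ and the quotient in \eqref{eqn:zeta} are continuous in $m$, uniformly on $K$.
Hence $\zeta$ is continuous. Together with Step\,3 it also follows that on $(0,\infty)\times K$ the mass is continuous and the quotient is upper semi-continuous.
If $m_n\to m$, every limit point in $K$ of maximizers for $m_n$ is therefore a maximizer for $m$. By uniqueness, $W(m_n)\to W(m)$.
\end{proof}

\begin{theorem}[Existence of a nondegenerate phase field cost]\label{thm:nondegenerate}
Let $k\geq1$, $p\in(1,\infty)$, and let $\tau$ be $\gamma$-admissible for some $\gamma\in(1-\frac1k,1)$.
Then Problem~\ref{pbm} has a solution $c$ that is locally bounded on $(0,\infty)$ and satisfies $\liminf_{\phi\searrow0}z(\phi)=\tau'(0)$.
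For $k\geq2$ and nonlinear $\tau$ one can take
\begin{equation}\label{eqn:solution}
c(\phi)=\begin{cases}\phi\,\zeta(\phi)&\text{if }\phi>0\text{ is rational},\\ \bar c(\phi)&\text{if }\phi>0\text{ is irrational}.\end{cases}
\end{equation}
\end{theorem}
\begin{proof}
For $k=1$ use Theorem~\ref{thm:formula}.
If $k\geq2$ and $\tau$ is linear, take $c(\phi)=\tau'(0)\phi$. Then $\tau^c\geq\tau$ is obvious, and $\tau^c\leq\tau$ follows from Lemma~\ref{thm:upper} with $\beta=0$, $L=1$ and $m\to0$.
It remains to treat \eqref{eqn:solution}.

\emph{Step\,1.} We determine the slope at $0$.
As $m\to0$ we have $b\to0$ and $a\to\tau'(0)$. Also $a+b/Y=\sigma(Y)/Y\leq\tau'(0)$, so $b/Y\to0$ if $\tau'(0)$ is finite.
Whether or not it is finite, Lemma~\ref{thm:contact}(a) gives $\zeta(m)\to\tau'(0)$.
By the same lemma and \eqref{eqn:barrierHigh},
\begin{equation}\label{eqn:wellsDeep}
0<\zeta(m)\leq\eta\,\bar z(s)\qquad\text{for }0<s\leq m\,.
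\end{equation}
Hence $z\geq\zeta$ with equality on the rationals, and $\liminf_{\phi\searrow0}z(\phi)=\tau'(0)$.

\emph{Step\,2.} We show $\tau^c\leq\tau$.
For rational $m$, the maximizing droplet in \eqref{eqn:zeta} has energy $F^c=E+\zeta(m)w_1=\tau(W(m))$ by \eqref{eqn:droplet}.
So $\tau^c$ is admissible, and by continuity $\tau^c\leq\tau$ on the range of $W$.

Let $w>0$ with $\tau(w)/w<\tau'(0)$.
For small $m$ we have $\tau(W(m))/W(m)>\zeta(m)>\tau(w)/w$ and thus $W(m)<w$.
On the other hand $W(m)>(Y/2)^k\to\infty$ as $m\to\infty$.
Since $W$ is continuous, $w$ lies in its range.
If instead $\tau(w)=\tau'(0)w$, then Lemma~\ref{thm:upper} with $L=0$ and rational $m\to0$ gives $\tau^c(w)\leq\tau'(0)w$.

\emph{Step\,3.} For the opposite inequality we reduce to finitely many wells.
Suppose that $F^c[\psi]<\tau(w)$ for some $\psi$ of mass $w$. We may assume $\psi=g(|\cdot|)$ with $g$ nonincreasing.
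Enumerate the positive rationals as $m_1,m_2,\ldots$, and let $c_n$ equal $c$ on $\{0,m_1,\ldots,m_n\}$ and $\bar c$ elsewhere.
We remove the plateaus of $\psi$ at all other rational levels. To this end let
\[
S_n=\{\rho>0\,|\,g(\rho)\neq m_j\text{ for all }j>n\}\,,\qquad\pi_n(\rho)=|S_n\cap(0,\rho)|\,.
\]
Since $g'=0$ almost everywhere outside $S_n$, the relation $g_n\circ\pi_n=g$ defines a function $g_n$, which we extend by zero beyond the range of $\pi_n$.
It is locally absolutely continuous on $(0,\infty)$, with $g_n'\circ\pi_n=g'$ almost everywhere on $S_n$.
As $S_n\nearrow(0,\infty)$ and $\pi_n(\rho)\nearrow\rho$, the phase fields $\psi_n=g_n(|\cdot|)$ satisfy
\[
F^{c_n}[\psi_n]=k\omega\int_{S_n}\Big(\frac1p|g'|^p+c(g)\Big)\pi_n^{k-1}\,\d\rho\leq F^c[\psi]\,,
\qquad
\int\psi_n\,\d x=k\omega\int_{S_n}g\,\pi_n^{k-1}\,\d\rho\to w\,.
\]
By the continuity of $\tau$ there are thus an $n$ and a mass, again called $w=y^k$, with $\tau^{c_n}(w)<\tau(w)$.
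By \eqref{eqn:wellsDeep} and $\bar c\geq1/q$, the cost $c_n$ satisfies the assumptions of Lemma~\ref{thm:profiles}.
From now on $\psi=g(|\cdot|)$ is the minimizer given there, so that
\begin{equation}\label{eqn:assumption}
F^{c_n}[\psi]<\tau(w)\,.
\end{equation}
We will show that $\psi$ is a droplet from some $\D_m$.

\emph{Step\,4.} We show that $\psi$ has a plateau of the right radius.
Let $S=\{\psi\in\{m_1,\ldots,m_n\}\}$, let $w_1=\int_S\psi\,\d x$, and let $E$ be the energy of $\psi$ outside $S$.
Since $\nabla\psi=0$ almost everywhere on $S$, Lemma~\ref{thm:lower} gives
\begin{equation}\label{eqn:wallBound}
E\geq w^{\nu-1}\int_{\{\psi>0\}}b(\psi)\psi\,\d x\,.
\end{equation}
For every $s>0$, \eqref{eqn:barrier} and the definition of $a(\cdot)$ give
\[
\eta\big(\bar z(s)w+b(s)w^\nu\big)\geq w^\nu\big(a(\eta b(s))\,y+\eta b(s)\big)\geq\tau(w)\,.
\]
Adding \eqref{eqn:wallBound} to the trivial bound $E\geq\int_{\{\psi>0\}\setminus S}\bar z(\psi)\psi\,\d x$, we therefore get $2E\geq\frac{\tau(w)}\eta\frac{w-w_1}w$.
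As $E<\tau(w)$, this shows $w_1\geq(1-2\eta)w>0$.

By Lemma~\ref{thm:profiles}(a), $m=\max\psi$ is one of $m_1,\ldots,m_n$, and up to a nullset $S$ is the ball $\{\psi=m\}$. Let $r$ be its radius, and let $b,Y,r_0,f$ belong to this level $m$.
By \eqref{eqn:wellsDeep} we have $\zeta(m)(w-w_1)\leq\eta E$, hence
\[
\tau(w)>E+\zeta(m)w_1\geq\zeta(m)w+(1-\eta)E\,.
\]
By \eqref{eqn:wallBound} we have $E\geq w^{\nu-1}bw_1\geq(1-2\eta)bw^\nu$. Together these give
\[
(1-3\eta)b\leq(1-\eta)Ew^{-\nu}\leq f(y)\,.
\]
Lemma~\ref{thm:contact}(b) now yields $Y/2<y<2Y$ and $E\leq2bw^\nu$. In particular $r/r_0=w_1^{1/k}/Y\in[\frac14,4]$.

\emph{Step\,5.} We show that the wall of $\psi$ has the right slope.
The function $H$ in \eqref{eqn:firstIntegral} is nonnegative and nonincreasing. On $(0,r)$ it equals the constant $H_0=(t-\zeta(m))m$. By Step\,4 and \eqref{eqn:barrier},
\[
H_0\leq\frac{k-1}{r^k}\int_r^\infty|g'|^p\rho^{k-1}\,\d\rho\leq C\frac{mE}{w_1}\leq C\frac{mb}Y\leq C\eta\,.
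\]
Almost everywhere on $\{0<g<m\}$ we have $c_n(g)=\bar c(g)$. There, \eqref{eqn:firstIntegral}, \eqref{eqn:wellsDeep} and $\bar c\geq1/q$ imply
\[
\Big|\frac1q|g'|^p-\bar c(g)\Big|=\Big|H-H_0\frac gm-\zeta(m)g\Big|\leq H_0+\eta\,\bar c(g)\leq C\eta\,\bar c(g)\,.
\]
For small $\eta$ this means $\frac12\beta(g)^{q-1}\leq|g'|\leq2\beta(g)^{q-1}$.
In particular $|g'|\geq\frac12$, so on $\{0<g<m\}$ the function $g$ has a Lipschitz inverse $R$, and $-R'=\lambda\beta^{1-q}$ with $\frac12\leq\lambda\leq2$ almost everywhere.

Thus $\psi$ is the droplet of a pair $(r,\lambda)\in\D_m$.
By \eqref{eqn:zeta}, $F^{c_n}[\psi]=E+\zeta(m)w_1\geq\tau(w)$, which contradicts \eqref{eqn:assumption}. Hence $\tau^c\geq\tau$.
\end{proof}

\end{document}
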